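\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\title{Kronecker product approximation to micromagnetic long-range interactions by polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Exl et al.\ that the micromagnetic potential operator, collocated with piecewise constant functions on a tensor grid in a box, has Kronecker product approximations converging exponentially in the rank. The only tools are the Lagrange remainder formula and the inequality $x^r/r!\le e^x$. For midpoint collocation in a box of diameter at most one, accuracy $\epsilon$ is reached with rank $\mathcal O(|\log\epsilon|\log(2/h_{\min}))$, where $h_{\min}$ is the smallest mesh width. This improves the original bound. For $C^2$ magnetization we also prove that midpoint collocation converges quadratically in the interior and in the discrete $L^s$ norms, $1\le s<\infty$. In the maximum norm a logarithmic factor appears, and an example shows that it cannot be removed.
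\end{abstract}

\section{Introduction}
The energy of a ferromagnet has one non-local part, which comes from the stray field \cite{brown}. On a grid of $N$ cells, direct summation of this field takes $\mathcal O(N^2)$ operations. Fourier \cite{yuan} and multipole \cite{blue} techniques lower the cost to $\mathcal O(N\log N)$. For magnetizations of low tensor rank, the \textit{tensor grid method} \cite{tg} gains more by replacing the discrete operator with a short sum of Kronecker products.

The quantity to be computed is the \textit{scalar potential} of a magnetization $\bs m$ in a box $\Omega\subset\mathbb R^3$,
\begin{equation}\label{pot}
\phi(\bs x)=-\frac1{4\pi}\int_\Omega \bs m(\bs y)\cdot\frac{\bs x-\bs y}{|\bs x-\bs y|^3}\dd\bs y .
\end{equation}
The sign is that of \cite{exl} and plays no role. The main result of Exl, Abert, Mauser, Schrefl, Stimming and Suess \cite[Lemma~3, Corollary~4]{exl} is that, on a fixed grid, the collocation matrices of \eqref{pot} can be approximated to accuracy $\epsilon$ with Kronecker rank $\mathcal O(|\log\epsilon|\log|\log\epsilon|)$. Their proof applies a sinc quadrature theorem for Hardy spaces \cite{hk}. Its hypotheses are verified through error function asymptotics and a norm estimate on a complex strip, and the constants depend on the mesh in an unspecified way.

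In this paper we prove the result with rank $\mathcal O(|\log\epsilon|)$ and explicit constants that grow only logarithmically under mesh refinement (Theorem~\ref{main}). The complete proof consists of Lemmas~\ref{expsum} and~\ref{transfer}.

The underlying task is to approximate a power of $\rho\in[\delta,1]$ by a sum of exponentials, and several methods for this are known. Beylkin and Monz\'on \cite{bm} combine Poisson summation with bounds for the Gamma function and for two tails. McLean \cite{mclean} gives a concise account of this method and a variant with $\mathcal O(|\log\epsilon|\log(|\log\epsilon|/\delta))$ terms. Jiang et al.\ \cite{jiang} use Gauss rules on dyadic intervals, with separate estimates for the first interval, the other intervals and the tail. Braess and Hackbusch \cite{bh} obtain geometric convergence from rational approximation and elliptic integrals, and Darrow \cite{darrow} determines the sharp rate on a half-line. Closest to our argument is that of Gimbutas, Marshall and Rokhlin \cite[Lemmas~4.3--4.5]{gmr} for $1/\rho$. Following Rokhlin \cite{rokhlin}, they interpolate $e^{-t\rho}$ on dyadic intervals in $\rho$. They then truncate the Laplace integral and obtain $\mathcal O(|\log\epsilon||\log\delta|)$ nodes from Kre\u{\i}n's existence theorem for generalized Gaussian quadratures.

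Thus neither this order of growth nor the idea of interpolating exponentials on graded intervals is ours. The simplification comes from interpolating in the integration variable $t$, on a geometric partition \textit{shifted by the number of nodes per interval}. A single pointwise inequality, \eqref{key} below, then holds from $t=0$ to infinity, and integrating it finishes the proof. No complex analysis, Fourier analysis, orthogonal polynomials or existence theorem for quadratures is needed.

We also treat the companion statement \cite[Lemma~1]{exl} that the collocation scheme is of second order. If read as a bound uniform over all collocation points, it is false. Lemma~\ref{coll} gives a corrected version.

Sec.~\ref{formats} fixes the tensor formats. Sec.~\ref{kron} contains the collocation estimate and the proof of the main theorem, which are independent of each other. Sec.~\ref{fft} concerns evaluation by FFT. Appendix~\ref{sinc} recovers the convergence of the particular sinc rule of \cite{exl}, and Appendix~\ref{sharp} contains the counterexample.

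\section{Tensor formats}\label{formats}
We identify $\mathbb R^N$, $N=n_1n_2n_3$, with the space of $n_1\times n_2\times n_3$ tensors. A \textit{canonical tensor} of rank $K$ is a sum of $K$ products $v^{(3)}\otimes v^{(2)}\otimes v^{(1)}$ with $v^{(p)}\in\mathbb R^{n_p}$. A \textit{Tucker tensor} has the form $(V^{(3)}\otimes V^{(2)}\otimes V^{(1)})c$, with factor matrices $V^{(p)}\in\mathbb R^{n_p\times K_p}$ and a core $c$, see \cite{kolda}. A matrix has \textit{Kronecker rank} at most $R$ if it equals
\begin{equation}\label{form}
\sum_{k=1}^R w_k\,U_k^{(3)}\otimes U_k^{(2)}\otimes U_k^{(1)},\qquad w_k\in\mathbb R,\quad U_k^{(p)}\in\mathbb R^{n_p\times n_p}.
\end{equation}

\section{Kronecker product approximation for long-range interactions}\label{kron}
A Gaussian $e^{-t|\bs z|^2}$ is a product of three univariate functions. To reach the form \eqref{form} it is therefore enough to approximate $\rho^{-3/2}$, where $\rho=|\bs z|^2$, by an \textit{exponential sum}
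\begin{equation}\label{E}
E(\rho)=\sum_{k=1}^R w_k\,e^{-t_k\rho}.
\end{equation}
As in \cite{exl}, the starting point is Euler's integral
\begin{equation}\label{euler}
\rho^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty e^{-t\rho}\sqrt t\dd t,\qquad\rho>0 .
\end{equation}

\subsection{Notation}
We scale the closed box $\Omega$ so that its diameter is at most $1$. Its $p$-th side is divided arbitrarily into intervals $I^{(p)}_j$, $j=1,\dots,n_p$, each with an interior point $\xi^{(p)}_j$. This gives cells $\Omega_{\bs j}$ and collocation points $\bs\xi_{\bs j}$, indexed by $\bs j=(j_1,j_2,j_3)$. Let $h$ and $h_{\min}$ be the largest and smallest interval lengths, and put
\[
\delta:=\min_{\bs j}\dist(\bs\xi_{\bs j},\partial\Omega_{\bs j})^2 .
\]
For midpoints, $\delta=h_{\min}^2/4$.

Given cell values $\bs m_{\bs j}\in\mathbb R^3$, let $\bs m_h$ be the piecewise constant field with these values and $\phi_h$ its potential \eqref{pot}. The \textit{potential operator} $P$ maps $\bs m_h$ to $(\phi_h(\bs\xi_{\bs i}))_{\bs i}$, that is,
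\begin{equation}\label{P}
P\bs m_h=-\frac1{4\pi}\sum_{q=1}^3 G^{(q)}m_h^{(q)},\qquad
G^{(q)}_{\bs i\bs j}=\int_{\Omega_{\bs j}}\frac{\xi^{(q)}_{i_q}-y^{(q)}}{|\bs\xi_{\bs i}-\bs y|^3}\dd\bs y .
\end{equation}
We write $\|\bs m_h\|_\infty=\max_{\bs j}|\bs m_{\bs j}|$ and measure $P\bs m_h$ in the maximum norm. We will use repeatedly that
\begin{equation}\label{ball}
\int_{|\bs z|\le a}|\bs z|^{-2}\dd\bs z=4\pi a .
\end{equation}

\subsection{The collocation scheme}
Up to terms of order $h^2$, the sampling error is the sum of a gradient and a curl, and the divergence theorem gives the potential of both. The auxiliary function $\beta_p$ below is the usual corrector from the Euler--Maclaurin formula.

\begin{lem}\label{coll}
Let $\bs m\in C^2(\Omega)$, let the collocation points be the midpoints, and let $\bs m_{\bs j}=\bs m(\bs\xi_{\bs j})$. There is an absolute constant $C$ such that at every interior point $\bs x$, with $d(\bs x):=\dist(\bs x,\partial\Omega)$,
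\begin{equation}\label{collest}
|\phi(\bs x)-\phi_h(\bs x)|\le Ch^2\Big(\|\bs m\|_{C^2}+|\nabla\bs m(\bs x)|\log\frac1{d(\bs x)}\Big).
\end{equation}
\end{lem}

\begin{proof}
On each interval $[a,b]$ of the $p$-th axis set $\beta_p=\frac12(y^{(p)}-a)(y^{(p)}-b)$. Then $\beta_p$ is Lipschitz, $|\beta_p|\le h^2/8$, and $\beta_p'=y^{(p)}-\frac12(a+b)$. Define
\[
u=\sum_p\beta_p\,\bs e_p\cdot\partial_p\bs m,\qquad
\bs A=\sum_p\beta_p\,\partial_p\bs m\times\bs e_p .
\]
Taylor's formula and the identity $\bs v=\bs e_p(\bs e_p\cdot\bs v)+\bs e_p\times(\bs v\times\bs e_p)$ give, almost everywhere,
\[
\bs m-\bs m_h=\sum_p\beta_p'\,\partial_p\bs m+\mathcal O(h^2\|\bs m\|_{C^2})
=\nabla u+\curl\bs A+\mathcal O(h^2\|\bs m\|_{C^2}).
\]
By \eqref{ball}, the potential of the remainder is $\mathcal O(h^2\|\bs m\|_{C^2})$.

The field $\bs g(\bs y)=(\bs x-\bs y)/|\bs x-\bs y|^3$ has zero divergence and zero curl for $\bs y\ne\bs x$. Apply the divergence theorem to $u\bs g+\bs A\times\bs g$ on $\Omega$ minus a shrinking ball around $\bs x$. With $\bs\nu$ the outer normal, this yields
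\begin{equation}\label{green}
\int_\Omega\bs g\cdot(\nabla u+\curl\bs A)\dd\bs y
=4\pi u(\bs x)+\int_{\partial\Omega}(u\bs g+\bs A\times\bs g)\cdot\bs\nu\dd S .
\end{equation}
Here $|u(\bs y)|+|\bs A(\bs y)|\le Ch^2\big(|\nabla\bs m(\bs x)|+\|\bs m\|_{C^2}|\bs x-\bs y|\big)$. Each face of $\Omega$ lies in a plane at distance at least $d=d(\bs x)$ from $\bs x$, and $d\le1/2$. Polar coordinates in that plane give
\[
\int_{\rm face}\frac{\dd S}{|\bs x-\bs y|}\le2\pi,\qquad
\int_{\rm face}\frac{\dd S}{|\bs x-\bs y|^2}\le\pi\log(1+d^{-2})\le3\pi\log\frac1d .
\]
Inserting these bounds in \eqref{green} proves \eqref{collest}.
\end{proof}

\begin{rmk}
The error is thus $\mathcal O(h^2)$ on compact subsets of the interior, and $\mathcal O(h^2\log(2/h_{\min}))$ uniformly over the collocation points. It is also $\mathcal O(h^2)$ in the norm $(\sum_{\bs i}|\Omega_{\bs i}||v_{\bs i}|^s)^{1/s}$ for $1\le s<\infty$, since $d(\bs y)\le2d(\bs\xi_{\bs i})$ on $\Omega_{\bs i}$ and $\log^s(2/d)$ is integrable over $\Omega$. Appendix~\ref{sharp} shows that the logarithm in the uniform bound is necessary.
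\end{rmk}

\subsection{Interpolatory quadrature}
\begin{lem}\label{expsum}
Let $0<\delta\le1$ and $J=\lceil8\log(1+1/\delta)\rceil$. For every integer $r\ge1$ there is an exponential sum \eqref{E} with $R=rJ$ terms such that
\[
|\rho^{3/2}E(\rho)-1|\le3e^{-r/2}\qquad\text{for }\delta\le\rho\le1 .
\]
\end{lem}

\begin{proof}
Put $a_j=r\big((8/7)^j-1\big)$ for $j=0,\dots,J$. Since $\log(8/7)\ge1/8$, we have $a_J\ge r/\delta$. Choose any $r$ distinct nodes in each interval $[a_j,a_{j+1})$, and call all these nodes $t_1,\dots,t_R$. Let $L_k$ be the Lagrange basis polynomial of $t_k$ on its interval, extended by zero outside that interval. We claim that
\begin{equation}\label{key}
\Big|e^{-t\rho}-\sum_{k=1}^R L_k(t)\,e^{-t_k\rho}\Big|\le e^{-r/2}\,e^{-t\rho/2}
\qquad\text{for }t\ge0,\quad\delta\le\rho\le1 .
\end{equation}
If $t\ge a_J$, the sum vanishes and $t\rho\ge r$, so \eqref{key} holds. Otherwise $t$ lies in one of the intervals, say $[a,b)$. Its length is $\ell=(a+r)/7$, so that $3\ell-a=(r-b)/2$. By the Lagrange remainder formula and $x^r/r!\le e^x$ at $x=3\ell\rho$, the left side of \eqref{key} is at most
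\[
\frac{(\ell\rho)^r}{r!}\,e^{-a\rho}\le3^{-r}e^{(3\ell-a)\rho}
=3^{-r}e^{r\rho/2}e^{-b\rho/2}\le e^{-r/2}e^{-t\rho/2}.
\]
This proves the claim. Now set $w_k=\frac2{\sqrt\pi}\int_0^\infty L_k(t)\sqrt t\dd t$ and integrate \eqref{key} against $\frac2{\sqrt\pi}\sqrt t\dd t$. Using \eqref{euler} on both sides, we get
\[
|\rho^{-3/2}-E(\rho)|\le e^{-r/2}(\rho/2)^{-3/2}\le3e^{-r/2}\rho^{-3/2}.\qedhere
\]
\end{proof}

\subsection{Separable approximation of $G^{(q)}$}
For an exponential sum \eqref{E}, define $G_E^{(q)}$ and $P_E$ by replacing $|\bs\xi_{\bs i}-\bs y|^{-3}$ with $E(|\bs\xi_{\bs i}-\bs y|^2)$ in \eqref{P}. The integral of each term over a cell factorizes. Hence $G_E^{(q)}$ has the form \eqref{form}, with
\begin{equation}\label{U}
\big(U_k^{(p)}\big)_{ij}=\int_{I_j^{(p)}}e^{-t_k(\xi_i^{(p)}-y)^2}\cdot
\begin{cases}1,&p\ne q\\ \xi_i^{(p)}-y,&p=q\end{cases}\ \dd y .
\end{equation}

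\begin{lem}\label{transfer}
If $|\rho^{3/2}E(\rho)-1|\le\sigma$ on $[\delta,1]$, then $\|(P-P_E)\bs m_h\|_\infty\le\sigma\|\bs m_h\|_\infty$ for all $\bs m_h$.
\end{lem}

\begin{proof}
With $\bs z=\bs\xi_{\bs i}-\bs y$, the $\bs i$-th entry of $(P-P_E)\bs m_h$ is
\[
-\frac1{4\pi}\int_\Omega\bs m_h(\bs y)\cdot\bs z\,\big(|\bs z|^{-3}-E(|\bs z|^2)\big)\dd\bs y .
\]
On the ball $|\bs z|^2<\delta$ the field $\bs m_h$ is constant, so the integrand is odd in $\bs z$ and contributes nothing. Elsewhere its modulus is at most $\sigma\|\bs m_h\|_\infty|\bs z|^{-2}$, and \eqref{ball} with $a=1$ gives the assertion.
\end{proof}

\begin{thm}\label{main}
Let $\Omega$ be a box of diameter at most $1$, with any tensor grid and interior collocation points, and let $0<\epsilon<1$. There is an exponential sum $E$ such that each $G_E^{(q)}$ has Kronecker rank at most
\[
R=\big\lceil2\log(3/\epsilon)\big\rceil\,\big\lceil8\log(1+1/\delta)\big\rceil
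\]
and $\|(P-P_E)\bs m_h\|_\infty\le\epsilon\|\bs m_h\|_\infty$ for all $\bs m_h$. In particular, $R=\mathcal O(|\log\epsilon|)$ as $\epsilon\to0$ on a fixed grid.
\end{thm}

\begin{proof}
Take $r=\lceil2\log(3/\epsilon)\rceil$ in Lemma~\ref{expsum} and apply Lemma~\ref{transfer}.
\end{proof}

Testing with fields supported in one cell shows that every entry of $G^{(q)}-G_E^{(q)}$ is at most $4\pi\epsilon$ in modulus. On a fixed grid all matrix norms are equivalent, so Theorem~\ref{main} implies \cite[Corollary~4]{exl} in any of them.

\subsection{Some practical issues}
The rank can also be bounded independently of the grid. Construct $E$ as in Lemma~\ref{expsum}, with $\epsilon^2/4$ in place of $\delta$ and $r=\lceil2\log(6/\epsilon)\rceil$. For $0<\rho<\epsilon^2/4$, inequality \eqref{key} still holds when $t<a_J$, and the range $t\ge a_J$ contributes at most $\rho^{-3/2}$ to \eqref{euler}. So $|\rho^{3/2}E(\rho)-1|$ is at most $\epsilon/2$ on $[\epsilon^2/4,1]$ and at most $1+\epsilon/2$ below it. By \eqref{ball}, the operator error is at most $\epsilon/2+\epsilon/2$. Rank $\mathcal O(\log^2(2/\epsilon))$ therefore suffices on all grids simultaneously.

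The proof allows arbitrary nodes. For computation one should take, on each interval, the Gauss nodes for the weight $\sqrt t$. The $w_k$ are then Gauss weights, hence positive. The constants were chosen to keep the proof short, and we do not claim that these ranks compete with those of numerically tuned rules.

\section{FFT acceleration}\label{fft}
The fast evaluation of \cite[Sec.~4]{exl} carries over. For midpoints on a uniform grid, the entries \eqref{U} depend only on $i-j$. Each $U_k^{(p)}$ is then a Toeplitz matrix and can be applied by FFT in $\mathcal O(n\log n)$ operations, where $n=\max_pn_p$. A Kronecker product acts on a canonical or Tucker tensor factor by factor. If all ranks of the input are at most $K$, the factors of the $R$ resulting summands are obtained in $\mathcal O(RKn\log n)$ operations, before any recompression.

\section{Conclusion}
Exponential convergence in the Kronecker rank follows from the interpolation estimate \eqref{key} by two integrations, one in $t$ and one in space. For $C^2$ magnetization and midpoints on uniform grids, choosing $\epsilon=h^2$ gives rank $\mathcal O(\log^2(1/h))$ and preserves the error bound of Lemma~\ref{coll} at the collocation points.

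\appendix
\section{The sinc rule}\label{sinc}
The main proof does not use this appendix. We include it because \cite[Lemma~3]{exl} concerns one specific quadrature, with exponents $t_k=\sinh^2(k\vartheta)$, namely
\[
E(\rho)=\frac{4\vartheta}{\sqrt\pi}\sum_{k=1}^RF(k\vartheta),\qquad
F(s)=\cosh s\,\sinh^2s\;e^{-\rho\sinh^2s}.
\]
Lemma~\ref{transfer} reduces its convergence to a scalar estimate. The standard argument for the trapezoidal rule \cite{tw} then applies, without error functions.

\begin{lem}
Let $0<\eta<\pi/4$ and $b=\delta\cos(2\eta)/8$. There is $C=C(\delta,\eta)$ such that, for $0<\vartheta\le1$, $R\ge1$ and $\delta\le\rho\le1$,
\[
|\rho^{3/2}E(\rho)-1|\le C\big(e^{-2\pi\eta/\vartheta}+\exp(-be^{2R\vartheta})\big).
\]
\end{lem}

\begin{proof}
The function $F$ is entire and even, and $F(0)=0$. By \eqref{euler}, $\int_{\mathbb R}F=\frac{\sqrt\pi}2\rho^{-3/2}$. For $z=s+iy$ we have $|\sinh z|,|\cosh z|\le\cosh s$ and $2\operatorname{Re}\sinh^2z=\cos2y\cosh2s-1$. Hence, for $|y|\le\eta$,
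\[
|F(z)|\le\cosh^3s\,\exp\big(\tfrac12-2be^{2|s|}\big)\le C\exp(-be^{2|s|}).
\]
Shifting the line of integration to $y=\pm\eta$ gives $|\int_{\mathbb R}F(s)e^{-i\omega s}\dd s|\le Ce^{-\eta|\omega|}$. By Poisson summation, $\vartheta\sum_{k\in\mathbb Z}F(k\vartheta)$ differs from $\int_{\mathbb R}F$ by at most $Ce^{-2\pi\eta/\vartheta}$. The terms with $|k|>R$ contribute at most $C\int_{R\vartheta}^\infty\exp(-be^{2s})\dd s\le C'\exp(-be^{2R\vartheta})$.
\end{proof}

Take the step $\vartheta=\log(4\pi R/b)/(2R)$ used in \cite{exl}. For large $R$, Lemma~\ref{transfer} bounds the error of the operator, and so of every matrix entry, by $C\exp\big(-4\pi\eta R/\log(4\pi R/b)\big)$. This is the rate asserted there.

\section{The logarithm in the collocation error}\label{sharp}
Let $\Omega=[0,1]^3$, which differs from our normalization only by a fixed scaling. Take the uniform grid with $h=1/n$ and
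\[
\bs m(\bs y)=(y^{(2)},0,0),\qquad \bs x=\tfrac h2(1,1,1).
\]
In the proof of Lemma~\ref{coll} we then have $u=0$, $\bs A=\beta_2\bs e_3$, and exactly $\bs m-\bs m_h=\curl\bs A$. In \eqref{green} only the faces $y^{(1)}=0$ and $y^{(1)}=1$ contribute, the second one $\mathcal O(h^2)$. Therefore
\[
4\pi\big(\phi_h(\bs x)-\phi(\bs x)\big)
=\int_{y^{(1)}=0}|\beta_2|\,\frac{y^{(2)}-h/2}{|\bs x-\bs y|^3}\dd S+\mathcal O(h^2).
\]
The strip $0<y^{(2)}<h$ contributes zero by symmetry, and on the rest of the face the integrand is nonnegative.

Consider the square $[(j-1)h,jh]\times[(k-1)h,kh]$ in the variables $(y^{(2)},y^{(3)})$, with $2\le j\le n$ and $1\le k\le j$. On it, $y^{(2)}-h/2\ge jh/4$ and $|\bs x-\bs y|\le2jh$, while $|\beta_2|$ has integral $h^4/12$. The square thus contributes at least $h^2/(384j^2)$, and summation gives
\[
4\pi\big(\phi_h(\bs x)-\phi(\bs x)\big)\ge\frac{h^2}{384}\sum_{j=2}^n\frac1j-\mathcal O(h^2).
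\]
The error at this collocation point is therefore of exact order $h^2\log(1/h)$. By \eqref{collest} and linearity, the same holds for every $C^2$ field with the same gradient at the origin, such as the unit field $(\sin y^{(2)},0,\cos y^{(2)})$.

The proof of \cite[Lemma~1]{exl} misses the logarithm because it treats the Taylor remainder of the kernel as uniform over the cells, whereas its constant grows like $|\bs\xi_{\bs i}-\bs\xi_{\bs j}|^{-3}$. The numerical test there is consistent with \eqref{collest}, since the test function has gradient $\mathcal O(h)$ at the evaluation point.

\end{document}
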